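# Limits of the Hybrid Coded Caching Construction over Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a two-layer caching network with one server, $K_1$ mirror sites and $K_2$ users per mirror site. The hybrid construction of Kong, Wu and Cheng combines two placement delivery arrays (PDAs) into a scheme whose first-layer load $R_1$ is the product of their loads. Its placement is uncoded and *replicated*: the same $K_2$ user caches appear under every mirror site. We ask how far the product can be improved for such placements when arbitrary delivery is allowed.

A new converse shows that the product is optimal on the placement built from two Maddah-Ali–Niesen (MN) PDAs. For memory sharing among such placements, joint coding can do better. We find the optimal loads exactly for two parts with oppositely ordered parameters, and the optimal $R_1$ within a constant factor for any number of parts. The largest gain on these placements is $\Theta(\log\min\{K_1,K_2\})$. It occurs for two PDAs that are each optimal for their own placement, with no change in subpacketization or second-layer load. If only the memory ratios are fixed, and they are small, a replicated placement can reach about $27/32$ of the product under a divisibility condition, and none can go below about $1/2$.

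**Index Terms:** hierarchical coded caching, hierarchical placement delivery array, hybrid construction, transmission load, subpacketization.

## I. Introduction

Coded caching uses storage at the receivers to create multicast opportunities. For a single broadcast link with at least as many files as users, the MN scheme [1] has the smallest load under uncoded placement [2]. Its subpacketization is exponential in the number of users, and PDAs [3] were introduced to describe schemes with fewer packets.

### A. Two-layer hierarchical network model

In the network of [4], a server broadcasts to cache-aided mirror sites with load $R_1$. Each mirror site broadcasts to its own cache-aided users with load $R_2$.

Kong, Wu and Cheng [5] defined hierarchical PDAs (HPDAs) for this network and gave two constructions. The first has optimal $R_1$ under uncoded placement at special memory sizes, but needs the subpacketization of an MN scheme with $K_1K_2$ users. The second, the *hybrid construction*, takes any PDAs $\mathbf A,\mathbf B$ with loads $R_{\mathbf A},R_{\mathbf B}$ and achieves
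$$R_1=R_{\mathbf A}R_{\mathbf B},\qquad R_2=R_{\mathbf B}.$$
With two MN PDAs it gives the concatenated scheme of [6], called the WWCY scheme.

Later works built HPDAs from designs [7] and used coded placement [8]. Optimal deliveries for fixed placements in related networks were found in [9], [10], where the acyclic index coding bound is tight. That bound does not suffice here (Remark 1). Index coding rates multiply under the lexicographic product [11], but the hybrid placement has more side information: a packet is accessible whenever either factor caches it. To our knowledge, it was not known whether $R_{\mathbf A}R_{\mathbf B}$ is optimal on this placement.

### B. Contribution and paper organization

All results concern uncoded replicated placements and $N\ge K_1K_2$ files.

- We prove a converse for arbitrary delivery (Theorem 1). It shows that the WWCY scheme is optimal on its placement, and that the other two hybrid schemes evaluated in [5] are nearly optimal on theirs.
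- For memory sharing among WWCY placements, we find the exact loads for two parts with oppositely ordered parameters (Theorem 2), and the order of $R_1$ in general (Theorem 3).
- For suitable PDAs we construct HPDAs that improve $R_1$ by a logarithmic factor, with the placement, subpacketization and $R_2$ unchanged (Theorem 4).
- We bound the gain from redesigning the replicated placement at given memory sizes (Theorem 5).

Section II states the problem and the known results that we use. Section III introduces delivery patterns, and Section IV lists the main results. Their proofs are in Sections V–IX and the Appendix. Section X concludes the paper.

### C. Notations

Let $[n]=\{1,\dots,n\}$ and $[m:n]=\{m,\dots,n\}$. For $i\ge0$, let $\Delta_i$ be the set of integers in $(2^{i-1},2^i]$, and let $b_i=|\Delta_i|$. Thus $b_0=1$ and $b_i=2^{i-1}$ for $i\ge1$.

## II. Problem Definitions and Prior Works

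### A. Hierarchical Caching System

The server holds $N\ge K_1K_2$ independent uniform files of $B$ bits. File $W_n$ consists of $F$ equal packets $W_{n,f}$. User $\mathrm U_{a,k}$ occupies *position* $k\in[K_2]$ under mirror site $a\in[K_1]$ and demands file $d_{a,k}$. The memory ratios of mirror sites and users are $\mu_1$ and $\mu_2$.

The server broadcasts a function $X$ of the library. Each mirror site broadcasts a function of $X$ and its cache. Each user decodes without error from that signal and its own cache. Loads are measured in files, for the worst demand.

**Definition 1.** A placement is *replicated* if for each $f\in[F]$ there are sets $\mathcal A_f\subseteq[K_1]$ and $\mathcal T_f\subseteq[K_2]$ such that packet $f$ of every file is cached exactly by the mirror sites in $\mathcal A_f$ and by all users with positions in $\mathcal T_f$. The *type* of $f$ is
$$(x,y)=(|\mathcal A_f|+1,\ |\mathcal T_f|+1).$$
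The placement is *symmetric* if, in addition, the number of packets with a given pair of sets depends only on the type.

User $\mathrm U_{a,k}$ *has access* to packet $f$ if $a\in\mathcal A_f$ or $k\in\mathcal T_f$. Otherwise $(a,k,f)$ is a *request*, standing for $W_{d_{a,k},f}$. If a fraction $p(x,y)$ of the packets has type $(x,y)$, the requests of that type have total size
$$D(x,y)=p(x,y)(K_1+1-x)(K_2+1-y).$$

For a fixed placement, $R_1^\star$ is the infimum of $R_1$ over all file lengths and all deliveries, linear or not, with no limit on $R_2$. We also put
$$R_1^{\rm H}=\sum_{x,y}\frac{D(x,y)}{xy},\qquad R_2^{\rm H}=\sum_{x,y}p(x,y)\frac{K_2+1-y}{y}.$$

### B. Prior Works

A $(K,F,Z,S)$ PDA is an $F\times K$ array with $Z$ stars per column and $S$ distinct integers. Two equal integers lie in different rows and columns, and the other two corners of their rectangle are stars. Stars mark cached packets and each integer marks one XOR, so the load is $S/F$.

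The MN PDA with parameter $t$ has one row for each $t$-subset of users and one integer for each $(t+1)$-subset. Its load is $(K-t)/(t+1)$. A *stack* places several PDAs one above another, with disjoint integer sets.

An HPDA [5] describes a one-shot scheme. Each server signal is an XOR of requests in which every intended user has access to all other summands. A mirror site with an intended user removes the summands that it caches and forwards the result. Demanded packets that the mirror site holds itself are sent in separate XORs.

The hybrid construction [5, Theorem 3] has one packet $f$ for each pair of a row of $\mathbf A$ and a row of $\mathbf B$. The star sets of these rows are $\mathcal A_f$ and $\mathcal T_f$, so its placement is replicated. Symmetric placements are exactly those obtained by memory sharing among WWCY placements. Delivering their parts separately gives the loads $(R_1^{\rm H},R_2^{\rm H})$.

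**Lemma 1** (acyclic bound [12], [2]). For any ordering of the users, $FR_1^\star$ is at least the number of requests $(a,k,f)$ such that no user before $\mathrm U_{a,k}$ has access to packet $f$.

Consider a single link with $K$ users, where packet $f$ of every file is cached by $t_f$ users. Averaging the same bound over orderings gives [2]
$$R\ge\frac1F\sum_f\frac{K-t_f}{t_f+1}.\tag{1}$$
Hence every stack of MN PDAs is optimal for its own placement. Applying (1) under one mirror site also gives $R_2\ge R_2^{\rm H}$ for every delivery.

## III. Delivery Patterns

**Definition 2.** A *label* is a tuple $(a,k,\mathcal A,\mathcal T)$ with $a\notin\mathcal A$ and $k\notin\mathcal T$. It represents a symbol wanted by $\mathrm U_{a,k}$ and cached according to $(\mathcal A,\mathcal T)$. A *pattern* is a list of labels together with a code that delivers one independent symbol for each entry.

Let a pattern have $n(x,y)$ labels of type $(x,y)$. Let the server send $S$ symbols, and the mirror sites $S'$ symbols in total. The pattern is *full* if $S'=\sum_{x,y} n(x,y)/y$. It is *one-shot* if it consists of a single XOR, handled as in an HPDA.

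**Example 1.** Let $\mathcal L\subseteq[K_1]$ and $\mathcal R\subseteq[K_2]$ have sizes $x$ and $y$. The *rectangle* $\mathcal L\times\mathcal R$ has the labels $(a,k,\mathcal L\setminus\{a\},\mathcal R\setminus\{k\})$ for $a\in\mathcal L$ and $k\in\mathcal R$. It is one-shot and full, with $n(x,y)=xy$, $S=1$ and $S'=x$. Rectangles are the server signals of the WWCY scheme.

**Lemma 2.** Fix a symmetric placement. Suppose that patterns with rational weights $\omega\ge0$ satisfy $\sum\omega\,n(x,y)=D(x,y)$ for every type. Then the loads
$$R_1=\sum\omega S,\qquad R_2=\frac1{K_1}\sum\omega S'+\sum_{x,y}p(x,y)\frac{x-1}{K_1}\cdot\frac{K_2+1-y}{y}$$
are achievable. If all patterns are full, then $R_2=R_2^{\rm H}$. If all are one-shot, the scheme is an HPDA after the packets are split into equal pieces.

*Proof.* Apply all $K_1!K_2!$ relabelings of mirror sites and positions to each pattern. Use each image on fresh pieces of size $\omega/(K_1!K_2!)$. Relabelings act transitively on the labels of a type, so all subfiles of that type are served equally, and hence completely. This gives $R_1$ and the first term of $R_2$.

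Each mirror site holds a fraction $(x-1)/K_1$ of the packets of type $(x,y)$. It serves these by the MN delivery, which gives the second term. For full patterns the first term is $\sum_{x,y} D(x,y)/(K_1y)$, and the two terms add up to $R_2^{\rm H}$. For one-shot patterns, choose a common piece size and assign an integer to each XOR. ∎

## IV. Main Results

We first give the converse.

**Theorem 1.** For every replicated placement and every integer $c\ge1$,
$$R_1^\star\ \ge\ \max\Big\{\sum_{x,\ y\le c}\frac{D(x,y)}{cx},\ \sum_{x\le c,\ y}\frac{D(x,y)}{cy}\Big\}.$$

*Proof.* See Section V. ∎

**Corollary 1.** Let $\mathbf A$ and $\mathbf B$ have at most $\tau_1$ and $\tau_2$ stars per row. Let their integers occur $g_1$ and $g_2$ times on average. On their hybrid placement,
$$R_1^\star\ge\frac{g_1}{\tau_1+1}\cdot\frac{g_2}{\tau_2+1}\,R_{\mathbf A}R_{\mathbf B}.$$

*Proof.* Take $c=\tau_2+1$. Then use $x\le\tau_1+1$ and $\sum D(x,y)=g_1R_{\mathbf A}\,g_2R_{\mathbf B}$. ∎

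**Remark 1.** An MN PDA has $g=\tau+1$, so the WWCY scheme is exactly optimal on its placement. The PDAs of [3] used in Schemes I and II of [5] have $g=\tau$. Each such factor leaves room for a gain of at most $1+1/g$.

Lemma 1 does not give this result. Take $K_1=K_2=3$ and two MN PDAs with $t=1$. Users drawn from $i$ mirror sites and $j$ positions jointly miss $(3-i)(3-j)$ of the nine packets. So any ordering counts at most $4+2+1+1$ requests and gives at most $8/9$, whereas $R_1^\star=1$.

**Corollary 2.** Every replicated placement satisfies
$$R_1^\star\ge \frac{R_1^{\rm H}}{1+\ln\min\{K_1,K_2\}}.$$

*Proof.* Let $G(c)=\sum_{x,\,y\le c}D(x,y)/x$, so that $G(c)\le cR_1^\star$. Summation by parts gives
$$R_1^{\rm H}=\frac{G(K_2)}{K_2}+\sum_{c<K_2}\frac{G(c)}{c(c+1)}\le R_1^\star\sum_{c=1}^{K_2}\frac1c.$$
The same argument applies with $K_1$. ∎

When several types are present, separate delivery need not be optimal.

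**Theorem 2.** Let a symmetric placement have exactly two types $(x_1,y_1)$ and $(x_2,y_2)$, where $x_1<x_2\le K_1$ and $y_2<y_1\le K_2$. Write $D_i=D(x_i,y_i)$. Then
$$R_1^\star=\max\Big\{\frac1{y_1}\Big(\frac{D_1}{x_1}+\frac{D_2}{x_2}\Big),\ \frac1{x_2}\Big(\frac{D_1}{y_1}+\frac{D_2}{y_2}\Big)\Big\}<R_1^{\rm H}.\tag{2}$$
One linear delivery attains both $R_1^\star$ and the optimal second-layer load $R_2^{\rm H}$ of this placement.

*Proof.* See Section VI. ∎

For any number of types, let *class* $(i,j)$ consist of the types with $2^i\le x<2^{i+1}$ and $2^j\le y<2^{j+1}$. Its weight $w_{ij}$ is the sum of $D(x,y)/(xy)$ over these types. Thus $R_1^{\rm H}$ is the total weight of all classes. Let $\Lambda$ be the largest total weight of a chain of classes in the coordinatewise order.

**Theorem 3.** Every symmetric placement satisfies
$$\Lambda/(8e)\le R_1^\star\le16\Lambda.$$
The upper bound is achieved by an HPDA with $R_2\le4R_2^{\rm H}$.

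*Proof.* See Section VII and the Appendix. ∎

The next result shows that Corollary 2 is sharp up to a constant, even if nothing except $R_1$ may change.

**Theorem 4.** Let $L\ge1$ and $K_1,K_2\ge2^L$. There are stacks of MN PDAs $\mathbf A$ and $\mathbf B$, and an HPDA with the same placement and subpacketization as their hybrid construction, such that
$$R_1\le\frac{16L+38}{(L+6)^2}\,R_{\mathbf A}R_{\mathbf B},\qquad R_2=R_{\mathbf B}.$$

*Proof.* See Section VIII. ∎

Finally we fix only the memory ratios, with $\mu_1+\mu_2\le1$. Put
$$\Pi=\frac{K_1K_2}{(K_1\mu_1+1)(K_2\mu_2+1)},\qquad\gamma=(1-\mu_1-\mu_2)^3.$$
When both $K_i\mu_i$ are integers, the WWCY load is $(1-\mu_1)(1-\mu_2)\Pi$.

**Theorem 5.** At these memory ratios the following hold.

(a) Every hybrid construction, and every memory sharing of hybrid constructions, has $R_1\ge\gamma\Pi$.

(b) Every replicated placement has $R_1^\star\ge\gamma\Pi/2$.

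(c) Suppose that $K_i\mu_i+1=3h_i$ with integers $h_i\le K_i/4$, for $i=1,2$. Then some replicated placement has $R_1^\star\le\frac{27}{32}\Pi$.

(d) In (c), suppose that $K_1=K_2=K$ and $h_1=h_2=h$. Put $t=3h-1$ and $r=(K-t)/(t+1)$. For every even $\ell\ge2$, some replicated placement has a binary linear delivery with
$$R_1\le\Big(\frac{27}{32}+\frac9{16\sqrt\ell}\Big)r^2,\qquad R_2=\frac{9r+1}8,\qquad F\le2\ell\Big(\frac34\Big)^h\binom Kt^2.$$

*Proof.* See Section IX for (c) and (d), and the Appendix for (a) and (b). ∎

**Remark 2.** If $\mu_1+\mu_2\le0.05$, then $\gamma>27/32$. The scheme in (c) then beats the hybrid construction in $R_1$ for every choice of PDAs.

In (d), the WWCY scheme has $(R_1,R_2,F)=(r^2,r,\binom Kt^2)$. For a large fixed $\ell$, we lower $R_1$ by a constant factor and $F$ exponentially in $h$, at the price of a larger $R_2$.

As a numerical example of (c), take $K_1=K_2=40$ and $\mu_1=\mu_2=1/8$. The WWCY loads are $(34.03,\,5.83)$, and the new loads are $(28.62,\,6.69)$.

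## V. Proof of Theorem 1

We run the ordering argument of Lemma 1 over the mirror sites and a covering argument over the positions. The next lemma lets the two be combined. Its consequence $\Phi(\emptyset)\ge0$ is a form of Shearer's inequality [13]; what we need is the monotonicity. For one-shot delivery, Corollary 1 also follows from Alon's set-pair theorem [14].

**Lemma 3.** Let $\phi$ be a function on the subsets of a finite set $\mathcal E$. Suppose that its increments $\phi(\mathcal C\cup\{e\})-\phi(\mathcal C)$, $e\notin\mathcal C$, are nonnegative and nondecreasing in $\mathcal C$. Let the sets $\mathcal G_k\subseteq\mathcal E$ cover each element at most $c$ times. Then
$$\Phi(\mathcal C)=c\big[\phi(\mathcal E)-\phi(\mathcal C)\big]-\sum_k\big[\phi(\mathcal G_k\cup\mathcal C)-\phi(\mathcal C)\big]$$
is nonnegative and nonincreasing in $\mathcal C$.

*Proof.* Add an element $e$ to $\mathcal C$, and let $\delta\ge0$ be the increase of $\phi(\mathcal C)$. The first term falls by $c\delta$. If $e\notin\mathcal G_k$, the $k$-th bracket of the sum does not fall, because increments are nondecreasing. If $e\in\mathcal G_k$, it falls by exactly $\delta$, and this happens for at most $c$ values of $k$. So $\Phi$ does not increase. Finally, $\Phi(\mathcal E)=0$. ∎

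**Step 1. The set function.** Fix distinct demands, so that different requests are different packets. Let $\mathcal E$ be the set of requests whose type has $y\le c$. For $\mathcal C\subseteq\mathcal E$, let $W_{\mathcal C}$ be the corresponding packets. Let $W_0$ be all packets of the library outside $W_{\mathcal E}$. Define
$$\phi(\mathcal C)=I(X;W_{\mathcal C}\mid W_0)/B.$$
Since the packets are independent,
$$\phi(\mathcal C\cup\{e\})-\phi(\mathcal C)=\frac1F-\frac1BH(W_e\mid X,W_0,W_{\mathcal C}).\tag{3}$$
This is nonnegative and nondecreasing in $\mathcal C$.

Suppose that $e$ is a request of $\mathrm U_{a,k}$ and that $\mathcal C$ contains every element of $\mathcal E$ to which this user has access. Then $(X,W_0,W_{\mathcal C})$ determines the signal of mirror site $a$ and the cache of the user. In this case (3) equals $1/F$.

**Step 2. Telescoping.** For $a\in[0:K_1]$ and $k\in[K_2]$, put
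$$\mathcal C_a=\{(a',k',f)\in\mathcal E:\ \mathcal A_f\cap[a]\ne\emptyset\},$$
$$\mathcal G_{a,k}=\{(a',k',f)\in\mathcal E:\ k\in\mathcal T_f,\ \text{ or }\ k'=k\text{ and }a'\le a\}.$$
For fixed $a$, a request lies in at most $|\mathcal T_f|+1\le c$ of the sets $\mathcal G_{a,k}$. Let $\Phi_a$ be the function of Lemma 3 for these sets.

Let $m_a$ count the requests in $\mathcal E\setminus\mathcal C_a$ made by users of mirror site $a$. The set $\mathcal G_{a-1,k}\cup\mathcal C_a$ contains everything in $\mathcal E$ to which $\mathrm U_{a,k}$ has access. Passing to $\mathcal G_{a,k}\cup\mathcal C_a$ adds exactly the requests of this user in $\mathcal E\setminus\mathcal C_a$. Lemma 3 and Step 1 therefore give
$$\Phi_{a-1}(\mathcal C_{a-1})\ge\Phi_{a-1}(\mathcal C_a)=\Phi_a(\mathcal C_a)+m_a/F.$$
Summing over $a\in[K_1]$ and using $\Phi_{K_1}\ge0$, we obtain
$$\frac1F\sum_am_a\le\Phi_0(\emptyset)\le c\,\phi(\mathcal E)\le cR_1.$$

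**Step 3. Averaging.** Number the mirror sites uniformly at random. A request $(a,k,f)\in\mathcal E$ is counted exactly when $a$ precedes all members of $\mathcal A_f$. This has probability $1/x$, which proves the first bound.

The proof used the network only through the decoding property in Step 1. That property is symmetric in mirror sites and positions, so exchanging them proves the second bound. ∎

## VI. Proof of Theorem 2

The lower bound in (2) follows from the two bounds of Theorem 1, with $c=y_1$ and $c=x_2$ respectively. For achievability we form XORs that mix the two types and compress them with an MDS code. The compression step is the partial-clique and local-colouring idea of [15], [16].

### A. Example of the Construction

Let $K_1=K_2=2$ and $F=4$. Mirror sites 1 and 2 cache packets 1 and 2 respectively. Positions 1 and 2 cache packets 3 and 4 respectively. Let $\mathrm U_{1,1},\mathrm U_{1,2},\mathrm U_{2,1},\mathrm U_{2,2}$ demand $W_1,W_2,W_3,W_4$. The eight requests are paired as
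$$V_{1,1}=W_{2,3}\oplus W_{3,1},\qquad V_{1,2}=W_{1,4}\oplus W_{4,1},$$
$$V_{2,1}=W_{4,3}\oplus W_{1,2},\qquad V_{2,2}=W_{3,4}\oplus W_{2,2}.$$
User $\mathrm U_{a,k}$ has access to both summands of $V_{a,k}$. So it suffices to send the XOR of $V_{1,1}$ with each of the other three sums, and $R_1=3/4$. As an index coding problem, this smallest case is the cyclic multi-access instance of [17] with four users and two caches per user.

No HPDA on this placement attains $3/4$. Each packet is accessible to just two users, who share a mirror site or a position. Among any three users, two share neither. Hence a one-shot signal serves at most two users, and its scheme has $R_1\ge1$.

### B. General Proof

**Step 1. The sums.** Let $\mathcal L=[x_2]$ and $\mathcal R=[y_1]$. Take any $\mathcal I\subseteq\mathcal L$ of size $x_1$ and $\mathcal J\subseteq\mathcal R$ of size $y_2$. Let $V_{\mathcal I,\mathcal J}$ be the sum of fresh symbols with the labels
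$$\begin{aligned}&(a,k,\mathcal I\setminus\{a\},\mathcal R\setminus\{k\}),&&a\in\mathcal I,\ k\in\mathcal R\setminus\mathcal J,\\&(a,k,\mathcal L\setminus\{a\},\mathcal J\setminus\{k\}),&&a\in\mathcal L\setminus\mathcal I,\ k\in\mathcal J.\end{aligned}\tag{4}$$
The two lines have types $(x_1,y_1)$ and $(x_2,y_2)$. There are $Q=\binom{x_2}{x_1}\binom{y_1}{y_2}$ sums.

Consider $(a,k)\in\mathcal L\times\mathcal R$ with $a\in\mathcal I$ or $k\in\mathcal J$. Then $\mathrm U_{a,k}$ has access to every summand intended for another user $\mathrm U_{a',k'}$:

- If $a\in\mathcal I$, mirror site $a$ caches every summand with $a'\ne a$. A summand with $a'=a$ is in the first line and has $k'\ne k$, so the user caches it.
- If $k\in\mathcal J$, the user caches every summand with $k'\ne k$. A summand with $k'=k$ is in the second line and has $a'\ne a$, so the mirror site caches it.

If both $a\in\mathcal I$ and $k\in\mathcal J$, no summand is intended for $\mathrm U_{a,k}$. Each user in $\mathcal L\times\mathcal R$ therefore has complete access to $Qx_1y_2/(x_2y_1)$ of the sums.

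**Step 2. The code.** Let
$$S=Q\Big(1-\frac{x_1y_2}{x_2y_1}\Big).$$
The server multiplies the vector of sums by an $S\times Q$ Vandermonde matrix over a large field of characteristic two. Each mirror site in $\mathcal L$ subtracts the contribution of the symbols that it caches and forwards all $S$ results.

A user now sees $S$ combinations of $Q$ reduced sums. It computes $Q-S$ of the reduced sums from its own cache and solves for the others. By Step 1, it then recovers all its symbols.

**Step 3. The loads.** The pattern has $n_1=Qx_1(y_1-y_2)$ labels of the first type and $n_2=Qy_2(x_2-x_1)$ of the second. Substitution gives
$$S=\frac1{y_1}\Big(\frac{n_1}{x_1}+\frac{n_2}{x_2}\Big)=\frac1{x_2}\Big(\frac{n_1}{y_1}+\frac{n_2}{y_2}\Big).\tag{5}$$
Since $S'=x_2S$, the pattern is full.

Use it with weight $\min\{D_1/n_1,D_2/n_2\}$, and deliver the remaining requests by rectangles. If only the first type remains, (5) shows that $R_1$ equals the first expression in (2). If only the second remains, $R_1$ equals the second expression. Lemma 2 gives $R_2=R_2^{\rm H}$.

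Both expressions are smaller than $R_1^{\rm H}=D_1/(x_1y_1)+D_2/(x_2y_2)$, because $y_1>y_2$ and $x_2>x_1$. ∎

## VII. Proof of Theorem 3

We prove the upper bound here. The lower bound is in the Appendix.

**Step 1. Serving an antichain.** Take types $(x_m,y_m)$ with $D(x_m,y_m)>0$, in classes $(i_m,j_m)$ with $i_1<i_2<\cdots$ and $j_1>j_2>\cdots$. Let block $m$ consist of the labels
$$(a,k,[x_m]\setminus\{a\},[y_m]\setminus\{k\}),\qquad(a,k)\in\Delta_{i_m}\times\Delta_{j_m}.$$
A symbol of block $m$ is cached by the mirror sites of all earlier blocks and by the users of all later blocks. The other users of block $m$ also have access to it. So the blocks together form a one-shot pattern. Block $m$ uses more than $x_m/4$ mirror sites and more than $y_m/4$ positions.

**Step 2. Scheduling.** We use the weighted form of Mirsky's argument [18]. Let $\Lambda_{ij}$ be the largest weight of a chain whose top is $(i,j)$. Give this class the interval
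$$[\Lambda_{ij}-w_{ij},\ \Lambda_{ij})\subseteq[0,\Lambda).$$
If $(i,j)<(i',j')$, then $\Lambda_{i'j'}-w_{i'j'}\ge\Lambda_{ij}$. So the classes whose intervals contain a given point form an antichain. Divide each interval among the types of its class, giving length $D(x,y)/(xy)$ to type $(x,y)$.

Cut $[0,\Lambda)$ at all endpoints. On each segment, use the pattern of Step 1 for the types present, with weight 16 times the length of the segment. Type $(x,y)$ is offered a total amount of at least
$$16\cdot\frac{D(x,y)}{xy}\cdot\frac{xy}{16}=D(x,y).$$
Once a type is fully served, omit its block.

Lemma 2 gives an HPDA with $R_1\le16\Lambda$. Every forwarded symbol of type $(x,y)$ serves more than $y/4$ users, so $R_2\le4R_2^{\rm H}$. ∎

## VIII. Proof of Theorem 4

To keep $R_2$ unchanged, we replace the blocks of Section VII by staircases, which are full patterns.

**Step 1. The PDAs.** Let $\nu_i=2^i+2$ for $0\le i<L$, and let $\nu_L=2(2^L+2)$. Then $\sum_{i=0}^L\nu_i2^{-i}=L+6$.

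Form $\mathbf A$ by stacking MN PDAs with $K_1$ columns and $t+1=2^i$, for $i\in[0:L]$. Choose the multiplicities so that the number of integer entries at level $i$ is proportional to $\nu_i$. Form $\mathbf B$ in the same way with $K_2$ columns.

The hybrid placement is symmetric, and $D(2^i,2^j)=\kappa\nu_i\nu_j$ for a rational $\kappa>0$. Thus
$$R_{\mathbf A}R_{\mathbf B}=R_1^{\rm H}=\kappa(L+6)^2,\qquad R_{\mathbf B}=R_2^{\rm H}.$$

**Step 2. The staircases.** For $s\in[0:2L]$, staircase $s$ serves all $(a,k)\in\Delta_u\times\Delta_v$ with $u,v\in[0:L]$ and $u+v\le s$. The label of $(a,k)$ is
$$(a,k,[2^i]\setminus\{a\},[2^j]\setminus\{k\}),\qquad i=\min\{s-v,L\},\quad j=\min\{s-u,L\}.$$
It has type $(2^i,2^j)$, because $u\le i$ and $v\le j$.

Every other served user $(a',k')\in\Delta_{u'}\times\Delta_{v'}$ has access to this symbol:

- If $a'=a$, then $k'\ne k$ and $v'\le j$, so the user caches it.
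- If $a'\ne a$ and $u'\le i$, mirror site $a'$ caches it.
- If $u'>i$, then $u'>s-v$. Hence $v'<v\le j$, and the user caches it.

So the staircase is one-shot. It is full, because a participating mirror site $a\in\Delta_u$ serves exactly the $2^j$ positions in $[2^j]$, and all their labels have $y=2^j$.

**Step 3. Parameter computations.** Let $\sigma_{ij}$ be the number of labels of type $(2^i,2^j)$ in all staircases together. This type occurs in staircase $s$ exactly when $\max\{i,j\}\le s\le i+j$.

For such $s$, its labels fill a product of a set of mirror sites and a set of positions. There are $b_{s-i}$ positions if $i<L$. If $i=L$ there are $2^{s-L}$, a number between $b_{s-L}$ and $2b_{s-L}$. The mirror sites are counted in the same way, with $j$ in place of $i$.

For $i\ge j$, summing a geometric series gives
$$3\sum_{s=i}^{i+j}b_{s-i}b_{s-j}=2^{i+j}+3b_{i-j}-2^{i-j}.$$
This lies between $2^{i+j}$ and $(2^i+2)(2^j+2)$. The case $i<j$ is symmetric. Allowing the factor 2 for each index equal to $L$, we obtain
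$$2^{i+j}\le3\sigma_{ij}\le\nu_i\nu_j.\tag{6}$$

Use every staircase with weight $3\kappa$. By the upper bound in (6), no type is served in excess. Deliver the remaining requests by rectangles. By the lower bound in (6),
$$R_1\le3\kappa(2L+1)+\kappa\sum_{i,j}\frac{\nu_i\nu_j-2^{i+j}}{2^{i+j}}=\kappa\big[6L+3+(L+6)^2-(L+1)^2\big]=\kappa(16L+38).$$

All patterns are full and one-shot, so Lemma 2 gives an HPDA with $R_2=R_{\mathbf B}$. Suppose that it splits each packet into $m$ pieces. Replace $\mathbf A$ by a stack of $m$ copies of itself. Then $R_{\mathbf A}$ is unchanged, and the new HPDA has exactly the placement and subpacketization of the hybrid construction. ∎

## IX. Proof of Theorem 5

Parts (a) and (b) are proved in the Appendix.

### A. Proof of Part (c)

Take the symmetric placement in which half of the packets have type $(2h_1,4h_2)$ and half have type $(4h_1,2h_2)$. Its memory ratios are $(3h_i-1)/K_i=\mu_i$. Since $D_1,D_2\le K_1K_2/2$, Theorem 2 gives
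$$R_1^\star\le\frac{3K_1K_2}{32h_1h_2}=\frac{27}{32}\Pi.\qquad∎$$

### B. Proof of Part (d)

**Step 1. The placement.** Use the same placement, with $\ell$ packets for each pair $(\mathcal A,\mathcal T)$ of either type. Then
$$F=2\ell\binom K{t-h}\binom K{t+h}\le2\ell\binom Kt^2\prod_{m=1}^h\frac{t-h+m}{t+m}\le2\ell\Big(\frac34\Big)^h\binom Kt^2.$$
Separate delivery sends each of the $P=2\binom K{2h}\binom K{4h}$ rectangles $\ell$ times. Its loads are
$$R_1^{\rm H}=\frac{(K-t)^2-h^2}{8h^2}\le\frac98r^2,\qquad R_2^{\rm H}=\frac{3(K+1)}{8h}-1=\frac{9r+1}8.$$

**Step 2. Four rectangles in three signals.** Choose disjoint $2h$-sets $\mathcal I_1,\mathcal I_2$ of mirror sites, with union $\mathcal L$. Choose disjoint $2h$-sets $\mathcal J_1,\mathcal J_2$ of positions, with union $\mathcal R$. Call this choice a *quadruple*.

The four sums $V_{\mathcal I_u,\mathcal J_v}$ defined by (4) contain exactly the labels of the rectangles
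$$\mathcal I_1\times\mathcal R,\quad\mathcal I_2\times\mathcal R,\quad\mathcal L\times\mathcal J_1,\quad\mathcal L\times\mathcal J_2.$$
Each user in $\mathcal L\times\mathcal R$ has complete access to one of the sums. As in Section VI-A, three XORs replace the four rectangles.

Each mirror site in $\mathcal L$ forwards three signals, and it belongs to three of the four rectangles. So $R_2$ is unchanged.

**Step 3. Packing.** Draw $\ell P/4$ quadruples independently and uniformly. The number $\xi$ of drawn quadruples containing a given rectangle is binomial, with mean $\ell$ and variance at most $\ell$. Hence
$$\mathbb E\max\{\xi-\ell,0\}=\tfrac12\,\mathbb E|\xi-\ell|\le\sqrt\ell/2.$$
So for some outcome, deleting at most $P\sqrt\ell/2$ quadruples leaves every rectangle in at most $\ell$ of them.

Each remaining quadruple saves one of the $\ell P$ server signals, and no packet is split. Therefore
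$$R_1\le\Big(\frac34+\frac1{2\sqrt\ell}\Big)\frac98r^2.\qquad∎$$

## X. Conclusion

We studied the product load of the hybrid construction under arbitrary delivery. It is optimal on the placement built from two MN PDAs. On mixtures of such placements, the optimal load is governed, within constants, by the heaviest chain of classes. The gain over separate delivery can be logarithmic but no larger.

Two limits remain. For small memory ratios, we have placed the best constant for replicated placements between $1/2$ and $27/32$ without determining it. Our converses also do not cover non-replicated placements, such as the first construction of [5], which can reach a smaller $R_1$.

## Appendix: Lower Bounds in Theorems 3 and 5

Both arguments apply Lemma 1 to an ordering of users induced by a random ordering of caches. Such orderings are used for multi-access networks in [19].

### A. Lower Bound in Theorem 3

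List a heaviest chain in decreasing order as $(i_1,j_1)>(i_2,j_2)>\cdots$. Put $\alpha_m=2^{-i_m-1}$ and $\beta_m=2^{-j_m-1}$. Draw independent uniform variables $\xi_a,\eta_k\in[0,1]$, and let
$$\mathcal Q_m=\{(a,k):\xi_a\le\alpha_m,\ \eta_k\le\beta_m\},\qquad\mathcal Q_0=\emptyset.$$
These sets are nested, and $\alpha_m\beta_m$ at least doubles at each step. Order the users by the first set that contains them, with the remaining users last.

Consider a request $(a,k,f)$ of type $(x,y)$ in class $(i_m,j_m)$. Lemma 1 counts it if the following independent events occur:

- $(a,k)\in\mathcal Q_m\setminus\mathcal Q_{m-1}$;
- $\xi_{a'}>\alpha_m$ for all $a'\in\mathcal A_f$;
- $\eta_{k'}>\beta_m$ for all $k'\in\mathcal T_f$.

Their joint probability is at least $\frac12\alpha_m(1-\alpha_m)^{x-1}\beta_m(1-\beta_m)^{y-1}$. Since $\frac12\le x\alpha_m<1$,
$$x\alpha_m(1-\alpha_m)^{x-1}\ge x\alpha_me^{-x\alpha_m}\ge\tfrac12e^{-1/2}.$$
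The same holds for $y$ and $\beta_m$. The probability is therefore at least $1/(8e\,xy)$. Summing over the requests in the chain gives $R_1^\star\ge\Lambda/(8e)$. ∎

### B. Parts (a) and (b) of Theorem 5

Put $\bar x=K_1\mu_1+1$ and $\bar y=K_2\mu_2+1$. For a uniformly random packet of a replicated placement, with type $(x,y)$, define
$$z=\frac12\Big(\frac x{\bar x}+\frac y{\bar y}\Big),\qquad\lambda=\Big(1-\frac{x-1}{K_1}\Big)\Big(1-\frac{y-1}{K_2}\Big).$$
The memory constraints give $\mathbb Ez\le1$ and $\mathbb E\lambda\ge1-\mu_1-\mu_2$. Also $0\le\lambda\le1$. By Hölder's inequality,
$$\gamma\le(\mathbb E\lambda)^3\le\mathbb E[\lambda/z^2]\,(\mathbb E[\lambda z])^2\le\mathbb E[\lambda/z^2].\tag{7}$$

For (a), we have $xy\le\bar x\bar yz^2$. So (7) gives
$$R_1^{\rm H}=K_1K_2\,\mathbb E[\lambda/(xy)]\ge\gamma\Pi.$$
On a hybrid placement, $R_1^{\rm H}$ is the product of the right-hand sides of (1) for $\mathbf A$ and $\mathbf B$. Thus $R_{\mathbf A}R_{\mathbf B}\ge R_1^{\rm H}$. Memory sharing keeps the placement replicated and averages both sides of this inequality, which proves (a).

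For (b), draw independent exponential variables $\xi_a$ of rate $1/\bar x$ and $\eta_k$ of rate $1/\bar y$. Order the users by increasing $\max\{\xi_a,\eta_k\}$, breaking ties arbitrarily.

Lemma 1 counts a request $(a,k,f)$ whenever $\xi_a$ and $\eta_k$ are the two smallest of the variables indexed by $\mathcal A_f\cup\{a\}$ and $\mathcal T_f\cup\{k\}$. These variables have total rate $2z$. Each of the two orders of $\xi_a$ and $\eta_k$ therefore contributes probability at least $1/(4\bar x\bar yz^2)$. By (7),
$$R_1^\star\ge\frac\Pi2\,\mathbb E[\lambda/z^2]\ge\frac{\gamma\Pi}2.\qquad∎$$
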